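\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title[A short proof of nonnegative controllability]{A short proof of nonnegative approximate controllability for nonlinear degenerate parabolic equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a one-dimensional reaction-diffusion equation whose diffusion degenerates at the boundary and whose reaction coefficient is the control. The nonlinearity vanishes at zero, grows polynomially, and is locally Lipschitz and one-sided Lipschitz. We give a short proof of a theorem stated by Floridia: at any prescribed time, a control made of two static steps brings any nonzero nonnegative state arbitrarily close in $L^2$ to any nonnegative target. The first step is the zero control and the second is a short pulse. The proof applies one energy inequality to explicit comparison functions.
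\end{abstract}

\maketitle

\section{Introduction}

Let $a$ be a diffusion coefficient that is positive in $(-1,1)$ and zero at $\pm1$. We are concerned with the equation
\[
u_t-(a(x)u_x)_x=\alpha(x,t)u+f(x,t,u),\qquad (x,t)\in Q_T:=(-1,1)\times(0,T),
\]
in which the bounded function $\alpha$ is a \emph{multiplicative control}. The choice $a(x)=1-x^2$ gives the diffusion operator of the Budyko--Sellers climate model.

Floridia \cite[Theorem 1.4]{F} stated that this equation is approximately controllable between nonnegative states, from any nonzero initial state and at any time, by controls with two static steps. Our purpose is to give a short and self-contained proof. We keep the setting of \cite{F}, where the boundary conditions depend on whether $1/a$ is integrable.

\subsection{Problem formulation}
The Cauchy problem under study is
\begin{equation}\label{P}
\begin{cases}
u_t-(a(x)u_x)_x=\alpha(x,t)u+f(x,t,u)&\text{in }Q_T,\\
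u(\cdot,t)\text{ satisfies \eqref{Robin} or \eqref{Neumann} below}&\text{for }t\in(0,T),\\
u(\cdot,0)=u_0\in L^2(-1,1),
\end{cases}
\end{equation}
with $\alpha\in L^\infty(Q_T)$. The following hypotheses are in force throughout.
\begin{enumerate}
\item[(SL)] $f:Q_T\times\R\to\R$ is a Carath\'eodory function. There are constants $\delta_*,\nu\ge0$ and $\vt\ge1$ such that, for a.e. $(x,t)$ and all $u,v\in\R$,
\begin{gather}
|f(x,t,u)|\le\delta_*|u|^\vt,\label{growth}\\
\big(f(x,t,u)-f(x,t,v)\big)(u-v)\le\nu(u-v)^2,\label{onesided}\\
|f(x,t,u)-f(x,t,v)|\le\nu\big(1+|u|^{\vt-1}+|v|^{\vt-1}\big)|u-v|.\label{loclip}
\end{gather}
\item[(Deg)] $a\in C([-1,1])\cap C^1(-1,1)$, $a>0$ in $(-1,1)$ and $a(\pm1)=0$. There are two cases.
\begin{itemize}
\item \emph{Weak degeneracy} $(WDeg)$: $1/a\in L^1(-1,1)$. The boundary conditions for a function $y(x)$ are
\begin{equation}\label{Robin}
\beta_0y(-1)+\beta_1(ay')(-1)=0,\qquad\gamma_0y(1)+\gamma_1(ay')(1)=0,
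\end{equation}
where $(\beta_0,\beta_1)\ne(0,0)$, $(\gamma_0,\gamma_1)\ne(0,0)$ and $\beta_0\beta_1\le0\le\gamma_0\gamma_1$.
\item \emph{Strong degeneracy} $(SDeg)$: $1/a\notin L^1(-1,1)$. The boundary conditions are
\begin{equation}\label{Neumann}
(ay')(-1)=(ay')(1)=0.
\end{equation}
\end{itemize}
\end{enumerate}
These hypotheses follow from those of \cite{F}. That paper also requires a condition on $f_t$, the bound $\vt<4$ in the $(WDeg)$ case, and the bound $\vt<3$ together with an integrability condition on $\int_0^x ds/a(s)$ in the $(SDeg)$ case. We need none of these.

\begin{definition}
A control $\alpha\in L^\infty(Q_T)$ is \emph{$m$-steps piecewise static} if $[0,T]$ splits into $m$ intervals on each of which $\alpha$ does not depend on $t$.
\end{definition}

\subsection{Main results}
We write $\|\cdot\|$ for the norm of $L^2(-1,1)$ and $u(t)$ for $u(\cdot,t)$. Strong solutions are those of \cite{F}; the definition is recalled in Section \ref{sec:sol}. The first result is a strong maximum principle for them.

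\begin{proposition}\label{pos}
Assume (SL) and (Deg). Let $\alpha\in L^\infty(Q_T)$, and let $u_0\in L^2(-1,1)$ be nonnegative and nonzero. Then the strong solution $u$ of \eqref{P} satisfies $u(t)>0$ a.e. in $(-1,1)$, for every $t\in(0,T]$.
\end{proposition}

Thus the uncontrolled solution is positive at time $T$, and a positive multiple $p(x)$ of it is close to the target. It only remains to perform this multiplication at the last moment.

\begin{theorem}\label{main}
Assume (SL) and (Deg). Let $T,\ve>0$, and let $u_0,u^*\in L^2(-1,1)$ be nonnegative, with $u_0\ne0$. There is a polynomial $p$, positive on $[-1,1]$, such that for all sufficiently small $\tau\in(0,T)$ the 2-steps piecewise static control
\begin{equation}\label{control}
\alpha_\tau(x,t)=\begin{cases}0,&0\le t\le T-\tau,\\ \tau^{-1}\log p(x),&T-\tau<t\le T,\end{cases}
\end{equation}
gives a strong solution $u_\tau$ of \eqref{P} with $\|u_\tau(T)-u^*\|<\ve$.
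\end{theorem}

Theorem \ref{main} contains \cite[Theorem 1.4]{F}.

\subsection{Outline of the paper}
Section \ref{sec:wp} defines the solutions and proves the one estimate that we need. Proposition \ref{pos} and Theorem \ref{main} are deduced from it in Section \ref{sec:proofs}. Section \ref{sec:climate} gives an example from climate science. The statements presuppose that \eqref{P} is well posed. We prove this in the appendix, Section \ref{sec:app}, so that no result of \cite{F} is used.

\subsection{State of the art in nonnegative multiplicative controllability}
For uniformly parabolic equations the subject goes back to Khapalov \cite{K,KB}, who reached nonnegative targets approximately with at most three static controls, in a time depending on the data. Degenerate equations were treated in large time by Cannarsa and Floridia \cite{CF1,CF2} in the linear case, and by Floridia \cite{F1} in the semilinear strongly degenerate case. Prescribed times are considered in \cite{F}. They are also considered, for the Laplacian in several dimensions with a Lipschitz nonlinearity, in \cite{F3} and by Ouzahra \cite{O}, who assumes that the initial and target states have the same zero set.

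The argument of \cite{F} first amplifies the state by a large constant and then damps it to the target. It uses an eigenfunction expansion, weighted Sobolev embeddings, bounds for $f(\cdot,\cdot,u)$ in $L^2(Q_T)$, and a bound for $(au_x)_x$ that is uniform as the control blows up. Large times are reached by repeating the procedure, which takes more than two steps. Our proof needs none of these. Derivatives are estimated only for explicit functions with compact support in $(-1,1)$, so the degeneracy enters the control argument through a single integration by parts.

Proposition \ref{pos} also settles a case that the argument of \cite{F} does not reach. Formulas (3.9)--(3.10) of its arXiv version ask for positive functions $u_0^\ve,u^*_\ve$ with
\[
\|u^*_\ve-u^*\|<\frac\ve4,\qquad S_\ve\|u_0^\ve-u_0\|<\frac{\sqrt2}{36e^\nu}\,\ve,\qquad\text{where }S_\ve=1+\max\frac{u^*_\ve}{u_0^\ve}.
\]
With $E=\{u_0=0\}$ we have $S_\ve\|u_0^\ve-u_0\|\ge\|u^*_\ve\|_{L^2(E)}$, so no such functions exist when $\|u^*\|_{L^2(E)}\ge\ve$.

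The individual devices we use are known. The logarithmic control on a short interval is Khapalov's (see \cite{KB}) and appears in \cite{CFK,F,O}. Alternating free evolution with short static controls is the strategy of \cite{CFK,FNT} for sign-changing states. Duca, Pozzoli and Urbani \cite[Proposition 2.3]{DPU}, following Duca and Nersesyan \cite{DN}, compare a strongly controlled solution on the torus with an explicit exponential. The moving barrier in Section \ref{sec:pos} comes from classical proofs of Nirenberg's strong maximum principle \cite{N}; see \cite{IKO,L}. Nonnegativity is obtained by testing with the negative part, as in \cite{F}. Our contribution is to place a single pulse at the end of the time interval and to derive both positivity and the effect of the pulse from one inequality.

\section{Well-posedness}\label{sec:wp}

We write $y^\pm=\max\{\pm y,0\}$, and we often shorten $f(x,t,u)$ to $f(u)$.

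\subsection{Weighted Sobolev spaces}
Let $H^1_a$ be the Hilbert space of locally absolutely continuous functions $y$ on $(-1,1)$ with $\|y\|_{1,a}^2:=\|y\|^2+\|\sqrt a\,y'\|^2<\infty$. In the $(WDeg)$ case the Cauchy--Schwarz inequality gives $y'\in L^1(-1,1)$, so $H^1_a$ embeds in $C([-1,1])$. Set
\[
D:=\{y\in H^1_a:\ ay'\in H^1(-1,1),\ y\text{ satisfies the boundary conditions}\},
\]
with squared norm $\|y\|_{1,a}^2+\|(ay')'\|^2$.

\begin{lemma}\label{ibp}
Let $y\in D$, let $c\ge0$ be a constant, and put $w=(y-c)^+$. Then
\[
\int_{-1}^1(ay')'\,w\,dx\le-\|\sqrt a\,w'\|^2 .
\]
\end{lemma}

\begin{proof}
The function $F=ay'w$ is locally absolutely continuous, and $F'=(ay')'w+a(w')^2$ is in $L^1(-1,1)$. So $F$ has limits at $\pm1$, and we must show that $F(1)\le0\le F(-1)$.

In the $(WDeg)$ case, either $w(1)=0$ and $F(1)=0$, or $y(1)>0$. If $y(1)>0$, then \eqref{Robin} forces $\gamma_1\ne0$ and $(ay')(1)=-\gamma_0y(1)/\gamma_1\le0$. The endpoint $-1$ is symmetric.

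In the $(SDeg)$ case, \eqref{Neumann} gives $|(ay')(x)|^2\le\|(ay')'\|^2(1-|x|)$. Since $w\in L^2$, the function $F^2/(1-|x|)$ is integrable, and therefore $F(\pm1)=0$.
\end{proof}

\subsection{Strict and strong solutions}\label{sec:sol}
As in \cite{F1,F2,F}, we set
\begin{align*}
\mathcal B(Q_T)&:=C([0,T];L^2)\cap L^2(0,T;H^1_a),\\
\mathcal H(Q_T)&:=H^1(0,T;L^2)\cap L^2(0,T;D)\cap C([0,T];H^1_a).
\end{align*}

\begin{definition}
A \emph{strict solution} is a function in $\mathcal H(Q_T)$ that satisfies the equation in \eqref{P} a.e. in $Q_T$. A \emph{strong solution} of \eqref{P} is a function $u$ with $u(0)=u_0$ that is a limit in $\mathcal B(Q_T)$ of strict solutions.
\end{definition}

\begin{theorem}\label{wp}
Assume (SL) and (Deg). For all $u_0\in L^2(-1,1)$ and $\alpha\in L^\infty(Q_T)$, problem \eqref{P} has exactly one strong solution.
\end{theorem}

Under the hypotheses of \cite{F} this is known \cite{F1,F2,F}. A proof is given in Section \ref{sec:app}.

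\subsection{A comparison estimate}

\begin{lemma}\label{comp}
Let $u$ be a strong solution of \eqref{P}, let $0\le t_0<t_1\le T$, and let $\kappa\ge0$ satisfy $\alpha+\nu\le\kappa$ a.e. in $Q:=(-1,1)\times(t_0,t_1)$. Suppose that $z\in H^1(t_0,t_1;L^2)\cap L^2(t_0,t_1;D)$ and that its residual
\[
R:=z_t-(az_x)_x-\alpha z-f(z)
\]
belongs to $L^2(Q)$. Then, for either choice of sign,
\begin{equation}\label{est}
\|(z-u)^\pm(t_1)\|^2\le e^{(2\kappa+1)(t_1-t_0)}\Big(\|(z-u)^\pm(t_0)\|^2+\int_{t_0}^{t_1}\|R^\pm(t)\|^2dt\Big).
\end{equation}
Adding the two inequalities, \eqref{est} also holds with the superscripts $\pm$ removed.
\end{lemma}

\begin{proof}
Both sides are continuous with respect to $u\in C([0,T];L^2)$, so we may assume that $u$ is strict. The function $y=\pm(z-u)$ satisfies
\[
y_t-(ay_x)_x=\alpha y\pm\big(f(z)-f(u)\big)\pm R .
\]
Multiply by $2w$, where $w=y^+$, and integrate in $x$. By \eqref{onesided} we have $\pm(f(z)-f(u))w\le\nu w^2$, and clearly $\pm2Rw\le w^2+(R^\pm)^2$. With Lemma \ref{ibp} we get, for a.e. $t$,
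\begin{equation}\label{diff}
\frac{d}{dt}\|w\|^2+2\|\sqrt a\,w_x\|^2\le(2\kappa+1)\|w\|^2+\|R^\pm\|^2 .
\end{equation}
Gronwall's lemma gives \eqref{est}.
\end{proof}

\section{Proof of the main results}\label{sec:proofs}

We apply Lemma \ref{comp} to functions $z$ that have Lipschitz first derivatives and vanish for $x$ outside a compact interval $J\subset(-1,1)$. Since $a\in C^1(J)$, every such $z$ is admissible and has a bounded residual, whatever the boundary conditions.

\subsection{Positive solutions}\label{sec:pos}

\begin{proof}[Proof of Proposition \ref{pos}]
By \eqref{growth}, the function $z=0$ has residual $0$. So \eqref{est}, with the sign $+$ and $t_0=0$, gives $u(t)\ge0$ for all $t$.

Fix $t_1\in(0,T]$ and $x_1\in(-1,1)$. Since $u\in\mathcal B(Q_T)$ and $u_0\ne0$, there is $t_0\in(0,t_1)$ with $u(t_0)\in H^1_a\setminus\{0\}$. The function $u(t_0)$ is continuous in $(-1,1)$, so we can find a point $x_0$ and $\eta,\rho\in(0,1)$ such that
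\[
u(t_0)\ge\eta\ \text{ on }[x_0-\rho,x_0+\rho],\qquad r:=\max\{|x_0|,|x_1|\}+\rho<1 .
\]
Let $c(t)$ be the affine function with $c(t_0)=x_0$ and $c(t_1)=x_1$. For $t\in[t_0,t_1]$ and a constant $K\geq0$ to be chosen, set
\[
q=\rho^2-(x-c(t))^2,\qquad z=\eta e^{-K(t-t_0)}(q^+)^2 .
\]
Then $z$ vanishes for $x\notin J:=[-r,r]$, $0\le z\le1$, and $z(t_0)\le u(t_0)$. By \eqref{growth}, $|\alpha z+f(z)|\le K_0z$ with $K_0=\|\alpha\|_\infty+\delta_*$.

The residual is zero a.e. where $q\le0$. Where $q>0$, the identity $q_x^2=4(\rho^2-q)$ gives
\[
R\le\eta e^{-K(t-t_0)}\Big[-(K-K_0)q^2+\big(2q_t-2(aq_x)_x+8a\big)q-8\rho^2a\Big].
\]
On $J\times[t_0,t_1]$ we have $2q_t-2(aq_x)_x+8a\le B$ and $8\rho^2a\ge m$, with constants $B,m>0$ independent of $K$. Since $Bq\le B^2q^2/(4m)+m$, the choice $K=K_0+B^2/(4m)$ makes $R\le0$.

Now \eqref{est} with the sign $+$ gives $u(t_1)\ge z(t_1)>0$ a.e. in $(x_1-\rho,x_1+\rho)$. As $x_1$ is arbitrary, $u(t_1)>0$ a.e. in $(-1,1)$.
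\end{proof}

\subsection{Nonnegative controllability}

\begin{proof}[Proof of Theorem \ref{main}]
\textbf{Step 1:} \emph{Choice of $p$.}
Let $v$ be the strong solution of \eqref{P} with $\alpha=0$, and put $g=v(T)$. By Proposition \ref{pos}, $g>0$ a.e. Hence $u^*/g$ is a nonnegative element of $L^2(\mu)$, where $\mu$ is the finite measure $g^2dx$ on $[-1,1]$. Approximate it in $L^2(\mu)$ by a continuous function, take the positive part, add a small positive constant, and apply the Weierstrass theorem. This gives a polynomial $p$, positive on $[-1,1]$, with
\begin{equation}\label{p}
\|pg-u^*\|=\|p-u^*/g\|_{L^2(\mu)}<\ve .
\end{equation}

\textbf{Step 2:} \emph{$u_\tau(T)\to pg$ in $L^2(-1,1)$ as $\tau\to0^+$.}
By uniqueness on $[0,T-\tau]$, we have $u_\tau(T-\tau)=v(T-\tau)$. Fix $\varphi\in C_c^\infty(-1,1)$ and set
\[
z(x,t)=p(x)^{\theta}\varphi(x),\qquad\theta=\frac{t-T+\tau}{\tau},\qquad t\in[T-\tau,T].
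\]
Then $z(T-\tau)=\varphi$, $z(T)=p\varphi$ and $z_t=\alpha_\tau z$, so the residual is $R=-(az_x)_x-f(z)$. The function $(x,\theta)\mapsto p(x)^\theta\varphi(x)$ is smooth, has compact support in $(-1,1)\times[0,1]$, and does not involve $\tau$. Therefore $\|R(t)\|\le C$ for a.e. $t$, with $C$ independent of $\tau$.

Let $L=\max_{[-1,1]}|\log p|$. Lemma \ref{comp}, on $[T-\tau,T]$ with $\kappa=\nu+L/\tau$, gives
\[
\|u_\tau(T)-p\varphi\|^2\le e^{2L+(2\nu+1)\tau}\big(\|v(T-\tau)-\varphi\|^2+C^2\tau\big).
\]
Since $v(T-\tau)\to g$ in $L^2$ and $p\le e^L$, it follows that
\[
\limsup_{\tau\to0^+}\|u_\tau(T)-pg\|\le2e^L\|g-\varphi\| .
\]
The left-hand side does not depend on $\varphi$, and $C_c^\infty(-1,1)$ is dense in $L^2$, so the left-hand side is zero. Together with \eqref{p}, this proves the theorem.
\end{proof}

\section{An example from energy balance models}\label{sec:climate}

In zonally averaged energy balance models, $u$ is the temperature, $x$ is the sine of the latitude, and $a(x)=1-x^2$. Sellers \cite{S} describes the emitted energy by a fourth-power law. Take an emissivity $\sigma\in L^\infty(-1,1)$, $\sigma\ge0$, that is independent of the temperature, and represent the absorbed energy by the controlled term. We obtain the simplified model
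\[
u_t-\big((1-x^2)u_x\big)_x=\alpha(x,t)u-\sigma(x)|u|^3u,\qquad(1-x^2)u_x\big|_{x=\pm1}=0 .
\]
This problem is strongly degenerate, and (SL) holds with $\vt=4$, $\delta_*=\|\sigma\|_\infty$ and $\nu=4\|\sigma\|_\infty$. So Theorem \ref{main} applies to it, whereas the condition $\vt<3$ of \cite{F} excludes it when $\sigma\neq0$.

\section{Appendix: existence and uniqueness of strong solutions}\label{sec:app}

We use the following classical fact; see \cite[Chapter VI]{Ka} and \cite[Chapter III]{B}. Let $\mathfrak b$ be a closed, symmetric, nonnegative bilinear form with dense domain $V\subset L^2(-1,1)$. Then the relation $\mathfrak b(y,\varphi)=-\langle Ay,\varphi\rangle$ for all $\varphi\in V$ defines a self-adjoint operator $A\le0$. For $y_0\in V$ and $h\in L^2(Q_T)$, the function
\[
y(t)=e^{tA}y_0+\int_0^te^{(t-s)A}h(s)\,ds
\]
belongs to $H^1(0,T;L^2)\cap L^2(0,T;D(A))\cap C([0,T];V)$ and solves $y_t=Ay+h$.

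In the $(SDeg)$ case we take $V=H^1_a$ and $\mathfrak b(y,\varphi)=\int_{-1}^1 ay'\varphi'\,dx$. In the $(WDeg)$ case we add to this form the terms
\[
\frac{\gamma_0}{\gamma_1}\,y(1)\varphi(1)-\frac{\beta_0}{\beta_1}\,y(-1)\varphi(-1).
\]
If a denominator is zero, we omit that term and require the elements of $V$ to vanish at that endpoint. In all cases $\mathfrak b$ is nonnegative, $V$ is closed in $H^1_a$, and the form norm is equivalent to $\|\cdot\|_{1,a}$. For $y\in D(A)$, testing with $\varphi\in C_c^\infty(-1,1)$ gives $Ay=(ay')'$, and testing with $\varphi\in V\cap C^1([-1,1])$ then gives the boundary conditions. Hence $D(A)$ embeds in $D$.

\begin{proof}[Proof of Theorem \ref{wp}]
Put $\kappa=\|\alpha\|_\infty+\nu$.

\textbf{Step 1:} \emph{Smooth data.}
Let $u_0\in C_c^\infty(-1,1)$, $\ell(t)=\|u_0\|_\infty e^{\kappa t}$ and $M=\ell(T)$. Define
\[
\tilde f(x,t,u)=f\big(x,t,\max\{-M,\min\{u,M\}\}\big).
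\]
By (SL), $\tilde f$ is Lipschitz in $u$ uniformly in $(x,t)$, $\tilde f(0)=0$, and $u\tilde f(u)\le\nu u^2$. Picard iteration in $C([0,T];L^2)$ gives a solution of
\[
u(t)=e^{tA}u_0+\int_0^te^{(t-s)A}\big(\alpha u+\tilde f(u)\big)(s)\,ds .
\]
By the fact recalled above, $u\in\mathcal H(Q_T)$ and $u$ solves \eqref{P} with $\tilde f$ in place of $f$. For $w=(\pm u-\ell)^+$, Lemma \ref{ibp} gives
\[
\frac12\frac d{dt}\|w\|^2\le\int_{-1}^1\big(\pm\alpha u\pm\tilde f(u)-\kappa\ell\big)w\,dx\le\kappa\|w\|^2 .
\]
Since $w(0)=0$, we get $|u|\le\ell\le M$. So $\tilde f(u)=f(u)$, and $u$ is a strict solution.

\textbf{Step 2:} \emph{General data.}
Let $u_k$ be strict solutions whose initial data lie in $C_c^\infty(-1,1)$ and converge to $u_0$ in $L^2$. Apply Lemma \ref{comp} with $u=u_k$ and $z=u_j$, so that $R=0$. By \eqref{est}, the sequence is Cauchy in $C([0,T];L^2)$. Integrating \eqref{diff} in time for both signs shows that it is also Cauchy in $L^2(0,T;H^1_a)$. Its limit is a strong solution.

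\textbf{Step 3:} \emph{Uniqueness.}
Let $u$ and $\hat u$ be strong solutions of \eqref{P}. Apply \eqref{est} with $t_0=0$, letting $z$ run through strict solutions that converge to $\hat u$. In the limit, $\hat u(t_1)=u(t_1)$ for every $t_1\in(0,T]$.
\end{proof}

\end{document}
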